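# The Order Spectrum of BFGS: All R-Orders under Exact Line Search on Smooth Planar Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Most local analyses of quasi-Newton methods bound the order of convergence from below, leaving open which orders actually occur. We settle this question for the R-order of BFGS with exact line search in two variables. We consider $C^\infty$ objectives and nonterminating runs that converge to a local minimizer with positive-definite Hessian. Exactly 22 R-orders below $2\sqrt2$ occur, beginning with $(1+\sqrt5)/2$, $\sqrt3$ and $2$. Every R-order in $[2\sqrt2,\infty]$ also occurs. Each finite order is attained on a strongly convex polynomial, and one polynomial of degree eight attains an interval of orders. In the same setting, a run of Q-order below $3/2$ has R-order equal to $\sqrt6$ or at least $2\sqrt2$. The proof reduces the iteration to a scalar recurrence governed by the Newton polygon of a mixed derivative of the objective.

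## 1 Introduction

The local speed of a variable-metric method is measured by two exponents. The Q-order compares adjacent errors, while the R-order describes their long-run decay. Powell (1971) proves superlinear convergence under exact line search, and Dixon (1972) shows that the methods of the Broyden family then share their iterates. Burmeister (1973), Schuller (1974) and Ritter (1980) develop multistep estimates. In two variables, such estimates give the golden ratio as a lower bound for the R-order. Powell (1984) raises the question of the least Q-order, and Yuan (1984) constructs $C^2$ examples with Q-order $1+1/N$ and R-order $\sqrt{N+1}$. Liu, Li and Wen (2026) and case C6 of Miao et al. (2026) attain Q-order one on a $C^\infty$ strongly convex objective. Xu and Hu (2026) disprove a three-step bound by a related interpolation construction.

The example of Miao et al. passes through a sequence of polynomial models. Each model dictates the exponents of its orbit, and the resulting run has infinite R-order. This suggests that smoothness may restrict the orders themselves. We study which numbers are the R-order of some run on a smooth planar objective. The answer is a finite set together with a half-line (Table 1).

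**Table 1: Results on the R-order of planar BFGS with exact line search.**

| Work | Objective | Conclusion on the R-order |
|---|---|---|
| Classical estimates | Lipschitz Hessian | At least $(1+\sqrt5)/2$ |
| Yuan (1984) | $C^2$ | Examples of order $\sqrt{N+1}$ |
| Miao et al. (2026), C6 | $C^\infty$ | An example of infinite order |
| This paper | $C^\infty$ | The exact set of orders |

Newton polygons and piecewise linear recurrences are established tools for superattracting holomorphic germs in two variables, whose asymptotic attraction rates are quadratic integers (Favre and Jonsson, 2007; Gignac and Ruggiero, 2012). We borrow this viewpoint but use none of those theorems, since we must also control exceptional individual orbits. Our constructions follow Miao et al. in building an orbit by a fixed-point argument and then recovering the BFGS matrices. The paper makes three contributions.

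**(i) A recurrence valid for every run.** We show that the logarithmic errors follow a piecewise linear recurrence, except at steps where leading Taylor terms can cancel.

**(ii) Classification below $2\sqrt2$.** We exclude all but 22 R-orders in this range. Apart from R-order $\sqrt6$, we also determine the accompanying Q-orders.

**(iii) Attainment on polynomials.** We realize these 22 orders and every finite order from $2\sqrt2$ onward. The half-line comes from freely concatenating patterns of cancellation.

## 2 Problem Formulation and Preliminaries

### 2.1 Runs and orders

Let $F\in C^\infty(\mathbb R^2)$ and $B_1\succ0$. Write $g_k=\nabla F(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The iteration is

$$
x_{k+1}=x_k-\gamma_kB_k^{-1}g_k,\qquad
B_{k+1}=B_k-\frac{B_ks_ks_k^\top B_k}{s_k^\top B_ks_k}+\frac{y_ky_k^\top}{s_k^\top y_k},
$$

where $\gamma_k$ minimizes $F$ over the whole search line. A *run* is an infinite such sequence, with $s_k^\top y_k>0$, converging to a point $x^\star$ with $\nabla F(x^\star)=0$ and $\nabla^2F(x^\star)\succ0$. These are the admissible infinite runs of Miao et al. in dimension two. The errors $e_k=\|x_k-x^\star\|$ are positive, and the two orders are

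$$
Q=\liminf_{k\to\infty}\frac{\log e_{k+1}}{\log e_k},\qquad
R=\liminf_{k\to\infty}|\log e_k|^{1/k}.
$$

Exact line search and the secant equation $B_ks_{k-1}=y_{k-1}$ give

$$
g_k^\top s_{k-1}=0,\qquad y_{k-1}^\top s_k=0. \tag{1}
$$

We also need the following converse, which is the realization step of Miao et al.

**Lemma 1.** *Let $F$ be smooth and strongly convex. If distinct points $x_0,x_1,\ldots$ satisfy (1) for all $k\ge1$, then BFGS generates $x_1,x_2,\ldots$ for some $B_1\succ0$.*

*Proof.* We have $g_k^\top s_k=-y_k^\top s_k<0$, so some $B_1\succ0$ satisfies $B_1s_1=-g_1$. Suppose $B_k\succ0$ and $s_k$ is parallel to $B_k^{-1}g_k$. By (1), $x_{k+1}$ is the unique minimizer on the search line. Moreover, $B_{k+1}\succ0$, and both $B_{k+1}^{-1}g_{k+1}$ and $s_{k+1}$ are orthogonal to $y_k\ne0$. In the plane they are therefore parallel. ∎

### 2.2 Main results

Let $\Lambda$ be the set of the 22 numbers $\lambda$ in Table 2.

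**Theorem 1 (order spectrum).** *The set of R-orders of runs on $C^\infty$ planar objectives is exactly*

$$
\{\sqrt\lambda:\lambda\in\Lambda\}\ \cup\ [2\sqrt2,\infty].
$$

*Every finite value is attained on a globally strongly convex polynomial. One such polynomial of degree eight attains every value in $[8^{1/2},96^{1/4}]$.*

**Theorem 2 (accompanying Q-orders).** *Suppose a run has $R<2\sqrt2$ and $R\ne\sqrt6$. Then $\log e_{k+1}/\log e_k$ converges along each parity of $k$. The two limits form, in some order, a pair listed for $\lambda=R^2$ in Table 2, and $Q$ is the smaller one. In particular, every run with $Q<3/2$ has $R=\sqrt6$ or $R\ge2\sqrt2$.*

**Table 2: The orders below $2\sqrt2$.** The last column gives the leading part of $F_{uv}$, up to a positive factor, for an attaining objective. Decimals are rounded.

| $\lambda=R^2$ | $R$ | Limiting ratios | Model |
|---|---|---|---|
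| $(3+\sqrt5)/2$ | 1.618 | $(R,R)$ | $u+v$ |
| $3$ | 1.732 | $(2,3/2)$ | $u$ |
| $4$ | 2 | $(2,2)$ | $u^2+v^2$ |
| $(5+\sqrt{17})/2$ | 2.136 | (2.562, 1.781) | $u^2+uv$ |
| $3+\sqrt3$ | 2.175 | (2.732, 1.732) | $u^2+v^3$ |
| $5$ | 2.236 | $(3,5/3)$ | $u^2$ |
| $(7+\sqrt{13})/2$ | 2.303 | $(R,R)$ | $u^3+v^3$ |
| $3+\sqrt6$ | 2.334 | (2.449, 2.225) | $u^3+uv$ |
| $3+2\sqrt2$ | 2.414 | $(R,R)$ | $uv$ |
| $6$ | 2.449 | $(3,2)$ | $u^3+v^4$ or $u^3+uv^2$ |
| $(7+\sqrt{37})/2$ | 2.558 | (3.541, 1.847) | $u^3+u^2v$ |
| $(9+\sqrt{17})/2$ | 2.562 | $(R,R)$ | $u^4+v^4$ |
| $4+\sqrt7$ | 2.578 | (3.646, 1.823) | $u^3+uv^3$ |
| $(9+\sqrt{21})/2$ | 2.606 | (3.791, 1.791) | $u^3+v^5$ |
| $4+2\sqrt2$ | 2.613 | (2.828, 2.414) | $u^4+uv^2$ |
| $7$ | 2.646 | $(4,7/4)$ | $u^3$ |
| $5+\sqrt5$ | 2.690 | (3.236, 2.236) | $u^4+v^5$ |
| $(9+\sqrt{33})/2$ | 2.715 | (3.372, 2.186) | $u^4+uv^3$ |
| $4+2\sqrt3$ | 2.732 | (3.464, 2.155) or $(R,R)$ | $u^4+u^2v$ or $u^2v+uv^2$ |
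| $15/2$ | 2.739 | $(5/3,9/2)$ | $v^3-u^5$ |
| $(9+\sqrt{41})/2$ | 2.775 | (2.702, 2.851) | $u^5+uv^2$ |
| $(11+\sqrt{21})/2$ | 2.791 | $(R,R)$ | $u^5+v^5$ |

## 3 Methodology for order analysis

### 3.1 Limiting axes

In coordinates $(u,v)$, a *staircase* is a sequence of lines

$$
\ell_k:\ v=w_k+m_ku\quad(k\text{ odd}),\qquad
\ell_k:\ u=w_k+m_kv\quad(k\text{ even}),
$$

with $w_k\ne0$ and corners $x_k=\ell_k\cap\ell_{k+1}$. It is *$\delta$-small* if $|w_k|$, $|m_k|$ and $|w_{k+1}/w_k|$ are all at most $\delta$.

**Lemma 2.** *For every run there are affine coordinates with $x^\star=0$ and $\nabla^2F(0)=I$ in which the lines $\ell_k$ through $x_{k-1}$ and $x_k$ eventually form a staircase. It satisfies $m_k\to0$, $|w_k|/e_k\to1$ and $w_{k+1}=O(|w_kw_{k-1}|)$.*

*Proof.* An affine change preserves (1) and alters $\log e_k$ by $O(1)$, so we may normalize $x^\star$ and the Hessian. Descent gives $e_{k+1}\le2e_k$ for large $k$.

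Let $d_k$ be a unit vector along $\ell_k$. Then (1) gives $x_k^\top d_k=O(e_k^2)$ and $d_k^\top d_{k+1}=O(e_{k-1})$. The first estimate shows that $\operatorname{dist}(0,\ell_k)/e_k\to1$. Together they show that $\ell_{k+1}$ makes an angle $O(e_{k-1})$ with the vector $x_k$. Since $x_k\in\ell_{k+1}$, we obtain the classical bound $e_{k+1}=O(e_ke_{k-1})$.

Hence $\sum e_k<\infty$, and the directions of the odd and even lines converge to perpendicular limits. Take these limits as axes. ∎

### 3.2 The Newton polygon recurrence

**Monomials and their sizes.** Assume $\nabla F(0)=0$ and $\nabla^2F(0)=I$, and fix an integer $M\ge1$. Let $\sum_{(\alpha,\beta)\in S}c_{\alpha\beta}u^\alpha v^\beta$ be the Taylor polynomial of degree $M$ of $F_{uv}$ at zero, with all $c_{\alpha\beta}\ne0$. Note that $(0,0)\notin S$. Define

$$
P=\operatorname{conv}\bigl(S\cup\{(M,0),(0,M)\}\bigr)+\mathbb R_{\ge0}^2 .
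$$

The two added points control the Taylor remainder. A vertex of $P$ is *genuine* if it belongs to $S$.

At index $k$, put $(i,j)=(\alpha,\beta)$ if $k$ is odd and $(i,j)=(\beta,\alpha)$ if $k$ is even. Define

$$
N_k=\max_{(\alpha,\beta)\in P}|w_{k-1}|^i|w_k|^j,\qquad
\Psi_k=\sum_{(\alpha,\beta)\in S}\kappa_{ij}\,c_{\alpha\beta}\,w_{k-1}^iw_k^j,
$$

where $\kappa_{ij}=1/(i+1)$ for $i\ge1$ and $\kappa_{0j}=j/(j+1)$. All these factors are positive. On a $\delta$-small staircase with $\delta<1$,

$$
|w_{k-1}|^M\le N_k\le|w_{k-1}|,\qquad N_{k+1}\le N_k,\qquad N_{k+2}\le\delta N_k. \tag{2}
$$

**Lemma 3.** *On a $\delta$-small staircase with $\delta$ small enough, the identities (1) at index $k$ are equivalent to*

$$
m_k=T_k,\qquad w_{k+1}=w_k(\Psi_k+E_k). \tag{3}
$$

*Here $T_k$ and $E_k$ depend continuously on $\ell_{k-1},\ell_k,\ell_{k+1}$, and*

$$
\begin{aligned}
|T_k|&\le|m_{k+1}|+C_0N_k+C_0|w_{k-1}|\,(|m_k|+|m_{k+1}|),\\
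E_k&=o(N_k+|m_k|+|m_{k+1}|).
\end{aligned}\tag{4}
$$

*The constant $C_0>0$ depends only on $F$ and $M$. The last estimate holds as $\delta\to0$, uniformly in $k$ and in the staircase.*

*Proof.* By symmetry, let $k$ be odd. Write $x_k=(u_k,v_k)$. Then

$$
u_k=w_{k+1}+m_{k+1}v_k=o(w_k),\qquad v_k=(1+o(1))w_k,\qquad u_{k-1}=(1+o(1))w_{k-1}.
$$

Let $G=I+O(|w_{k-1}|)$ be the mean Hessian on $[x_{k-1},x_k]$. The second identity in (1) says that

$$
\mathcal C:=G_{vv}m_k+G_{uu}m_{k+1}+G_{uv}(1+m_km_{k+1})
$$

vanishes. On this segment, $F_{uv}(u,v)=F_{uv}(u,w_k)+O(|m_kw_{k-1}|)$. The Taylor remainder is $O(|w_{k-1}|^{M+1})=o(N_k)$. Averaging each monomial gives

$$
G_{uv}=\sum_S\frac{c_{\alpha\beta}}{\alpha+1}w_{k-1}^\alpha w_k^\beta+o(N_k)+O(|m_kw_{k-1}|).
$$

Thus $T_k:=m_k-\mathcal C/G_{vv}$ satisfies the first bound in (4).

Next, write $F_u(x_k)=pu_k+\int_0^{v_k}F_{uv}(0,v)\,dv$, where $p=1+o(1)$ is the mean of $F_{uu}$ between $(0,v_k)$ and $x_k$. Also $F_v(x_k)=(1+o(1))w_k$. The first identity in (1) says that $\mathcal S:=(F_u+m_kF_v)(x_k)/(pw_k)$ vanishes, and

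$$
\mathcal S=\frac{w_{k+1}}{w_k}+m_k+m_{k+1}+\sum_{(0,\beta)\in S}\frac{c_{0\beta}}{\beta+1}w_k^\beta+o(N_k+|m_k|+|m_{k+1}|).
$$

Define $E_k$ by $\mathcal S-\mathcal C=w_{k+1}/w_k-\Psi_k-E_k$. The two expansions give the second bound in (4), and $\mathcal S=\mathcal C=0$ is equivalent to (3). ∎

**Ratios of logarithmic errors.** Put $a_k=-\log|w_k|$ and $t_k=a_k/a_{k-1}$. For a run, $a_k-a_{k-1}\to\infty$, $Q=\liminf t_k$ and $R=\liminf a_k^{1/k}$.

At index $k$, call $i+jt$ the *weight* of an exponent at $t$. Let $\varphi_k=f$ for odd $k$ and $\varphi_k=h$ for even $k$, where

$$
f(t)=1+\min_P(\beta+\alpha/t),\qquad h(t)=1+\min_P(\alpha+\beta/t).
$$

Let $Z_k$ be the set of $t>1$ at which the least weight is attained at two vertices or at a vertex that is not genuine. It depends only on the parity of $k$.

**Lemma 4.** *For every run there are constants $C_1,C$ with the following property. Call $k$ critical if $\operatorname{dist}(t_k,Z_k)\le C_1/a_{k-1}$. For all large $k$,*

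$$
t_{k+1}\ge\varphi_k(t_k)-C/a_k, \tag{5}
$$

$$
t_{k+1}\le\varphi_k(t_k)+C/a_k\quad\text{unless $k$ is critical}. \tag{6}
$$

*Proof.* For large $k$, (3) and (4) give $|m_k|\le(1+4C_0|w_{k-1}|)|m_{k+1}|+2C_0N_k$. Iterate this bound, using $m_k\to0$, $\sum|w_k|<\infty$ and (2). It yields $m_k=O(N_k)$, so

$$
w_{k+1}/w_k=\Psi_k+o(N_k).
$$

Since $\Psi_k=O(N_k)$, taking logarithms proves (5).

If $k$ is not critical, the minimizing vertex is unique and genuine. Each adjacent vertex ties with it at some $b>0$, and its monomial is smaller by a factor of at least $\exp|a_k-ba_{k-1}|$. This factor exceeds $e^{C_1}$ when $b>1$, and tends to infinity when $b\le1$. By convexity, the same bound holds for all other vertices.

Every other monomial of $\Psi_k$ is either a proper multiple of the dominant one or is bounded by a weighted geometric mean of vertex monomials that involves another vertex. There are finitely many monomials. For $C_1$ large we therefore have $|\Psi_k|\ge cN_k$ with a fixed $c>0$, which proves (6). ∎

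**The attracting cycle.** Each $\varphi_k$ is nonincreasing and tends to $1$ at infinity, while $t\varphi_k(t)$ is increasing. On $[1,\infty)$ it contracts the metric $|\log t-\log t'|$ by a factor of at most $M/(M+1)$. Hence there is a unique pair $\sigma,\rho>1$ with $f(\sigma)=\rho$ and $h(\rho)=\sigma$, and $h(f(t))>t$ for $1\le t<\sigma$. Put $\lambda=\sigma\rho$. Let $\tau_k=\sigma$ for odd $k$ and $\tau_k=\rho$ for even $k$.

**Lemma 5.** *Every run has $R^2\ge\lambda$. Suppose also that $\tau_k\notin Z_k$ for both parities and that $t_k-\tau_k\to0$ along a subsequence. Then $t_k-\tau_k\to0$ and $R^2=\lambda$.*

*Proof.* The function $\Theta_k(a,b)=b+\min_P(ia+jb)$ is homogeneous and nondecreasing in each argument. Lowering both arguments by $C$ lowers it by at least $2C$. Thus (5) gives

$$
a_{k+1}-C\ge\Theta_k(a_{k-1}-C,a_k-C).
$$

The sequence $\tau_1\cdots\tau_k$ solves the corresponding equality. Comparison with a small multiple of it gives $R^2\ge\lambda$.

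Under the additional assumptions, no large index with $t_k$ near $\tau_k$ is critical. There (5) and (6) describe a contraction with errors tending to zero, so the ratios stay near the cycle and converge to it. ∎

### 3.3 Example: the polynomial models of C6

Miao et al. use the perturbations $u^pv-(p-1)uv^{p+1}$, whose mixed derivative is $pu^{p-1}-(p^2-1)v^p$. At an even index,

$$
\Psi_k=(p-1)\bigl(w_k^{p-1}-w_{k-1}^p\bigr).
$$

This vanishes at their scales $(w_{k-1},w_k)=(\varepsilon^{p-1},\varepsilon^p)$. Their orbit therefore relies on a cancellation at every second step. A classification must cover such orbits as well as those approaching the attracting cycle.

## 4 Classification below $2\sqrt2$

Fix a run with $R^2<8$, and take $M=100$. Lemma 5 gives $\lambda<8$. The least weight at any $t\le\tau_k$ is then below $8$, so every vertex attaining it is genuine.

### 4.1 Attracting cycles

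Choose a minimizing vertex $(\alpha,\beta)$ for $f$ at $\sigma$ and one $(\alpha',\beta')$ for $h$ at $\rho$. Then $\lambda=(1+\beta)\sigma+\alpha=(1+\alpha')\rho+\beta'$, so $\lambda$ is the larger root of

$$
(\lambda-\alpha)(\lambda-\beta')=(1+\beta)(1+\alpha')\lambda. \tag{7}
$$

Minimality gives

$$
\alpha-\alpha'\le\sigma(\beta'-\beta),\qquad \beta'-\beta\le\rho(\alpha-\alpha'). \tag{8}
$$

Since $\sigma\rho>1$, either the vertices coincide or $\alpha>\alpha'$ and $\beta'>\beta$. The condition $\lambda<8$ means that $\alpha,\beta'<8$ and

$$
(8-\alpha)(8-\beta')>8(1+\beta)(1+\alpha'). \tag{9}
$$

By exchanging the axes and parities, assume $\beta\le\alpha'$. If both are zero, assume also $\alpha\le\beta'$.

If $\beta\ge1$, then (9) forces $\beta=\alpha'=1$ and $\alpha=\beta'\in\{1,2\}$. If $\beta=0$ and the vertices coincide, then $\lambda=2\alpha+1$ with $\alpha\in\{1,2,3\}$.

It remains to treat distinct vertices with $\beta=0$. The second inequality in (8) is equivalent to $\sigma\le1+\alpha$, that is, to $\lambda\le2\alpha+1$. By (7), this means $(\alpha+1)(2\alpha+1-\beta')\ge(1+\alpha')(2\alpha+1)$. For integers it reduces to $\beta'\le2(\alpha-\alpha')-1$. Together with (9), this leaves the following cases.

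| $\alpha'$ | Possible $(\alpha,\beta')$ |
|---|---|
| 0 | (1,1), (2,2), (2,3), (3,3), (3,4), (3,5), (4,4), (4,5), (5,5) |
| 1 | (2,1), (3,1), (3,2), (3,3), (4,1), (4,2), (4,3), (5,1), (5,2) |
| 2 | (3,1), (4,1) |

For $\alpha'=\beta'=1$ we have $\sigma=2+1/\rho<3$. The first inequality in (8) therefore removes (4,1) and (5,1) from the middle row. It holds in all remaining cases because $\sigma>1+\alpha'$.

We obtain 23 vertex pairs. They are precisely the models in Table 2 other than $v^3-u^5$, and (7) gives their 21 distinct values of $\lambda$.

### 4.2 Runs that may avoid the attracting cycle

**A tie on the cycle.** Suppose $\tau_k\in Z_k$ for some parity. Two different vertex pairs then have the same $(\sigma,\rho)$. In the list above, this happens only for $u^3+v^4$ and $u^3+uv^2$. Up to symmetry, $P$ has vertices $(3,0),(1,2),(0,4)$. Thus $Z_k=\varnothing$ for odd $k$ and $Z_k=\{2\}$ for even $k$. We show that $R^2=6$.

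For odd $k$, put $D_k=a_k-3a_{k-1}$. Lemma 4 gives $a_{k+1}=a_k+3a_{k-1}+O(1)$, so

$$
a_{k+1}=6a_{k-1}+D_k+O(1),\qquad 2a_k-a_{k+1}=D_k+O(1).
$$

If $D_k$ exceeds a large constant, then $k+1$ is not critical and its minimizing vertex is $(1,2)$. Hence $a_{k+2}=2a_{k+1}+2a_k+O(1)$ and $D_{k+2}=D_k+O(1)$.

Suppose $R^2>6$. Then $D_k\ge\epsilon a_{k-1}$ for some $\epsilon>0$ and infinitely many odd $k$. For these $k$, take $n=\lfloor cD_k\rfloor$ with $c>0$ small and fixed. The numbers $D_k,D_{k+2},\ldots,D_{k+2n}$ stay in $[D_k/2,2D_k]$. Consequently,

$$
a_{k-1+2n}\le6^n(a_{k-1}+D_k)=O(n6^n).
$$

Since $n\to\infty$, this gives $R^2\le6$, a contradiction. Lemma 5 now yields $R^2=6$.

From now on there is no tie on the cycle. By Lemma 5, either the ratios converge to the cycle or $|t_k-\tau_k|$ is eventually bounded away from zero. We examine the second alternative.

**The case $\beta=1$.** Here $\alpha\in\{1,2\}$ and $\sigma=\rho\in(2,3)$. Minimality shows that both axis vertices of $P$ have degree at least $\alpha+3$. Thus

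$$
\varphi_k(t)=\min\{2+\alpha/t,\ 1+c_k/t\}\quad\text{with } c_k\ge\alpha+3,\qquad Z_k\subset[3,\infty).
$$

If $(t_k)$ had a limit point in $(2,3)$, all its iterates under $t\mapsto2+\alpha/t$ would also be limit points. So would their limit $\sigma$, which we have excluded. Hence each ratio is at most $2+o(1)$ or at least $3-o(1)$.

If $t_{k+1}\le2+o(1)$, then (5) forces $t_k\ge4-o(1)$ and

$$
t_kt_{k+1}\ge\min\{2t_k+1,\ t_k+4\}-o(1)\ge8-o(1).
$$

Pair each small ratio with its predecessor. The pairs are disjoint, and the unpaired ratios are at least $3-o(1)$. Thus $R^2\ge8$, a contradiction.

**The case $\beta=0$.** For odd $k$, the set $Z_k$ now misses $[\sigma,\infty)$. Suppose $t_k>\sigma$ at a large odd index. Then (6) gives $t_{k+1}\le\rho+o(1)$, hence $t_{k+1}<\rho$. Likewise, (5) gives $t_{k+2}>\sigma$. It follows that along one parity the ratios eventually stay below the cycle. The remaining argument does not use $\beta=0$, so by symmetry we may assume

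$$
l:=\limsup_{k\text{ odd}}t_k<\sigma .
$$

Take odd indices with $t_k\to l$. If infinitely many were not critical, Lemma 4 would give $l\ge h(f(l))>l$. Hence infinitely many odd indices are critical, $l>1$, and two vertices tie for $f$ at $l$.

Let $r$ be the least number with $h(r)=l$. Since $h(f(l))>l$, we have $f(l)<r$. For odd $k$, (5) gives $t_{k-1}\ge r-o(1)$. As $th(t)$ is increasing, it also gives $t_{k-1}t_k\ge lr-o(1)$.

Let $(\alpha_1,\beta_1)$ be the tied vertex with the larger second coordinate, and let $q$ be the reduced denominator of $l$. Then $\beta_1\ge q$ and

$$
(1+\beta_1)l+\alpha_1=lf(l)<lr\le R^2<8. \tag{10}
$$

Furthermore, $l<h(f(l))\le1+\alpha_1+\beta_1/f(l)<\alpha_1+2$.

If $l\ge3$ is an integer, then $\alpha_1\ge2$, contradicting (10). If $l>2$ is not an integer, then $q\ge2$ and $\alpha_1\ge1$. The left side of (10) is then at least $(1+q)(2+1/q)+1>8$. Therefore $l\le2$.

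Since $h(r)\le2$, the minimizing vertex for $h$ at $r$ is $(1,0)$ or has the form $(0,c)$. The first is impossible, because $f$ would then have no tie above $1$. Thus $r=c/(l-1)$, with $q\le\beta_1\le c$ and $cl/(l-1)<8$. In particular, $c\le3$.

For $l<2$, these conditions leave $(c,l)=(2,3/2)$ and $(3,5/3)$. In both cases $q=c$, so the tied edge joins the two axes. For $l=2$, the inequalities $\alpha_1\ge1$ and $f(2)<c\le3$ force $(\alpha_1,\beta_1)=(1,1)$ and $c=3$. Only three polygons remain.

| Vertices of $P$ | $l$ | $r$ | $lr$ |
|---|---|---|---|
| $(0,2),(3,0)$ | $3/2$ | $4$ | $6$ |
| $(0,3),(5,0)$ | $5/3$ | $9/2$ | $15/2$ |
| $(0,3),(1,1),(3,0)$ | $2$ | $3$ | $6$ |

**Rigidity of the three remaining cases.** In each case, $Z_k=\{l\}$ for odd $k$. No large even index is critical, since its ratio is at least $r-o(1)$. At a large critical odd index $k$, we therefore have

$$
a_k=la_{k-1}+O(1),\qquad a_k=a_{k-1}+ca_{k-2}+O(1).
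$$

Hence $a_{k-1}=ra_{k-2}+O(1)$.

Suppose $k-2$ is not critical. For the first two polygons, this contradicts (6), because $f\le1+c<r$. For the third, (6) gives $a_{k-1}\le2a_{k-2}+a_{k-3}+O(1)$. This contradicts $r=3$, because $a_{k-2}-a_{k-3}\to\infty$.

So $k-2$ is critical too. Backward induction from arbitrarily large critical indices shows that every large odd index is critical. The ratios converge to $(l,r)$, and $R^2\in\{6,15/2\}$.

This proves Theorem 2 and shows that $R^2<8$ implies $R^2\in\Lambda$.

## 5 Attainment on strongly convex polynomials

### 5.1 Prescribing the ratios

Let $H\ne0$ be a polynomial with $H(0)=0$, and define $\varphi_k$ and $\tau_k$ from the exponents of its monomials. Let $(\bar t_k)_{k\ge1}$ take finitely many values, all greater than one. We distinguish two kinds of steps.

- Step $k$ is *free* if exactly one monomial has least weight at $\bar t_k$, its coefficient is positive, and $\bar t_{k+1}=\varphi_k(\bar t_k)$.
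- Step $k$ is *cancelling* if exactly two monomials have least weight at $\bar t_k$, their coefficients have opposite signs, and $\bar t_{k+1}>\varphi_k(\bar t_k)$.

**Lemma 6.** *Assume one of the following.*

*(a) Every step is free and $\bar t_k=\tau_k$.*

*(b) Every step is free or cancelling, step 1 is cancelling, and cancelling steps have bounded gaps. At each free step, the minimizing monomial has $i\ne0$.*

*Then there is a run on a strongly convex polynomial with $t_k-\bar t_k\to0$. The polynomial depends only on $H$ and on the set of values of $(\bar t_k)$.*

*Proof.* **The objective.** Put

$$
F(u,v)=\tfrac12(u^2+v^2)+\epsilon\Bigl(\int_0^u\!\!\int_0^vH+(u^2+v^2)^d\Bigr).
$$

Choose $2d>\deg H+2$ so large that the new monomials of $F_{uv}$ never have least weight at any $\bar t_k$. The Hessian of the bracket is bounded below, so $F$ is strongly convex for small $\epsilon>0$. Fix such an $\epsilon$. Take $M\ge\deg F$ so large that the two added points of $P$ never have least weight at any $\bar t_k$ either.

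**A compact family of staircases.** Fix $L>0$, to be chosen below, and then a large $a_0$. Given $\eta_k\in[-L,L]$, impose

$$
\begin{aligned}
a_{k+1}&=(1+j)a_k+ia_{k-1}+\eta_k&&\text{at a free step},\\
a_k&=\bar t_ka_{k-1}+\eta_k&&\text{at a cancelling step},
\end{aligned}\tag{11}
$$

where $(i,j)$ belongs to the minimizing monomial.

In case (a), add $a_1=\bar t_1a_0$ and solve forward. The maps $t\mapsto1+j+i/t$ are contractions in the logarithmic metric. By induction, $t_k-\bar t_k=O(L/a_0)$ uniformly in $k$. Hence $a_k\to\infty$ and $t_k-\bar t_k\to0$.

In case (b), step 1 determines $a_1$. Let $k<k'$ be consecutive cancelling steps. Given $a_k$, the equations of steps $k+1,\ldots,k'$ form a square linear system for $a_{k+1},\ldots,a_{k'}$. When $\eta=0$, backward substitution using $i\ne0$ forces $a_n=\bar t_na_{n-1}$ throughout this block. The system is therefore nonsingular. Only finitely many such systems occur, so $a_n=\bar t_na_{n-1}+O(L)$ in general.

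In both cases, $t_k-\bar t_k$ is uniformly small for large $a_0$ and tends to zero as $k\to\infty$. For further parameters $\mu_k\in[-1,1]$, set

$$
w_k=e^{-a_k},\qquad m_0=0,\qquad m_k=2C_0\mu_k(N_k+N_{k+1})\quad(k\ge1).
$$

These staircases are $\delta$-small, with $\delta\to0$ as $a_0\to\infty$. All $o(\cdot)$ terms below refer to this limit and are uniform in $k,\eta,\mu$. By (4), $E_k=o(N_k)$.

**A self-map of the parameters.** By (2) and (4),

$$
|T_k|\le2C_0(N_{k+1}+N_{k+2})+C_0N_k+o(N_k)\le2C_0(N_k+N_{k+1}).
$$

Define $\mu'_k=T_k/[2C_0(N_k+N_{k+1})]\in[-1,1]$.

At a free step, $(\Psi_k+E_k)/(w_{k-1}^iw_k^j)=c+o(1)$ for a constant $c>0$. Let $\eta'_k$ be minus the logarithm of this quotient.

At a cancelling step, let $(i,j)$ and $(i',j')$ be the tied exponents, with $\nu=j'-j>0$. By (11), the second monomial equals $e^{-\nu\eta_k}$ times the first. Thus

$$
\frac{\Psi_k+E_k-w_{k+1}/w_k}{w_{k-1}^iw_k^j}=c-c'e^{-\nu\eta_k}+\theta_k,
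$$

where $c$ and $c'$ are constants of the same sign. We have $\theta_k=o(1)$, because the other monomials have larger weight and $\bar t_{k+1}>\varphi_k(\bar t_k)$. Define $\eta'_k=-\nu^{-1}\log\bigl((c+\theta_k)/c'\bigr)$.

Only finitely many constants $c,c'$ occur, and they do not depend on $L$ or $a_0$. Choose $L$ larger than every $1+|\log c|$ from a free step and every $1+|\log(c/c')|$ from a cancelling step. Then $|\eta'_k|\le L$ for large $a_0$.

Each new coordinate depends continuously on finitely many old ones. Hence $(\eta,\mu)\mapsto(\eta',\mu')$ is a continuous self-map of a countable product of compact intervals. The Schauder–Tychonoff theorem gives a fixed point, and at that point (3) holds for all $k\ge1$. The corners are distinct and satisfy $\|x_k\|=(1+o(1))w_k$. Lemmas 3 and 1 turn them into the required run. ∎

### 5.2 The isolated orders and the half-line

**The 21 attracting values.** Take $H$ from Table 2, excluding $v^3-u^5$. Section 4.1 verifies the minimality conditions (8). They are strict for each model with two monomials: an irrational ratio admits no tie, and the cases $\lambda=4,6$ are immediate. Lemma 6(a) gives $R^2=\lambda$.

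**The value $15/2$.** Take $H=v^3-u^5$ and repeat the block $(5/3,9/2)$. The first step is cancelling, since $f(5/3)=4<9/2$. The second is free, with minimizing monomial $v^3$ and $h(9/2)=5/3$. Lemma 6(b) gives $R^2=15/2$.

**The interval starting at $8$.** Take $H=v^4+u^3v-u^5$. Concatenate the blocks

$$
(2,4)\qquad\text{and}\qquad(2,8,3/2,4)
$$

in any order. At the odd ratio $2$, the monomials $u^3v$ and $u^5$ tie. Since $f(2)=7/2<4$, this step is cancelling. At the even ratios, $v^4$ is the unique minimizer, with $h(4)=2$ and $h(8)=3/2$. At the odd ratio $3/2$, the unique minimizer is $u^3v$, with $f(3/2)=4$. These remaining steps are free and have $i\ne0$.

The block products are $8$ and $96$. Given $\omega\in[0,1]$, arrange that the fraction of indices lying in long blocks tends to $\omega$. Lemma 6(b) gives

$$
R^2=8^{1-\omega}\bigl(\sqrt{96}\bigr)^{\omega}.
$$

Here $d=4$ suffices, since the added monomials $u^5v,u^3v^3,uv^5$ are proper multiples of monomials of $H$. All these orders thus occur on the single objective

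$$
F=\tfrac12(u^2+v^2)+\epsilon\Bigl(\tfrac15uv^5+\tfrac18u^4v^2-\tfrac16u^6v+(u^2+v^2)^4\Bigr)
$$

with $\epsilon>0$ small.

**All larger finite values.** For an integer $n\ge4$, take $H=uv^3-v^{n+3}+u^2v-u^5$ and the blocks $(3,3)$ and $(3,n)$.

- At the odd ratio $3$, the monomials $u^2v$ and $u^5$ tie, and $f(3)=8/3<3$. This step is cancelling.
- At the even ratio $3$, the unique minimizer is $uv^3$, and $h(3)=3$. This step is free, with $i=3$.
- At the even ratio $n$, the monomials $uv^3$ and $v^{n+3}$ tie, and $h(n)=2+3/n<3$. This step is cancelling.

Varying the block frequencies gives every $R^2\in[9,3n]$. Since $\sqrt{96}>9$, the two constructions cover $[8,\infty)$.

**Infinite order.** Miao et al. (2026, Theorem 1 and its proof) construct a run on a $C^\infty$ strongly convex planar objective for which $\log e_{k+1}/\log e_k$ tends to $1$ along one parity and to infinity along the other. This run has $R=\infty$, which completes the proof of Theorem 1. ∎

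## 6 Conclusion

On smooth planar objectives, the R-order of BFGS with exact line search takes exactly 22 values below $2\sqrt2$ and every value from $2\sqrt2$ onward. Twenty-one of the isolated values come from attracting cycles of the Newton polygon recurrence. The remaining one, $\sqrt{15/2}$, comes from a cancellation at every second step. The classification also shows that no run of Q-order one in this setting has R-order below $\sqrt6$.

The exclusion argument uses only descent, convergence to a nondegenerate minimizer and the identities (1). It therefore applies to every planar method with these properties. The block extension of Miao et al. carries each attained order to every dimension $n\ge2$, but we prove the gaps only for $n=2$. We do not determine the spectrum in higher dimensions or the full set of pairs $(Q,R)$.

## AI Use Statement

This paper was written by an AI system. Its proofs do not rely on numerical experiments and have not been checked by a proof assistant.
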